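\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage{microtype}
\usepackage[colorlinks]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[capitalize,noabbrev,nameinlink]{cleveref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{corollary}
\declaretheorem[numberlike=theorem]{claim}
\declaretheorem[numberlike=theorem]{fact}
\declaretheorem[numberlike=theorem,style=remark]{remark}
\Crefname{algocf}{Algorithm}{Algorithms}
\Crefname{claim}{Claim}{Claims}
\Crefname{fact}{Fact}{Facts}

\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\defeq}{:=}

\title{Approximate Matroid Intersection via Maximum-Weight Bases:\\
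A Tight Deterministic Lower Bound for Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The auction algorithm of Blikstad and Tu (2025) solves $(1-\eps)$-approximate matroid intersection by computing $O(n/(\eps^2 r))$ maximum-weight bases of the two input matroids, where $n$ is the number of elements and $r$ is the optimum.
We prove lower bounds for all algorithms that access the matroids only through such bases, with no restriction on their weights or their running time.
For $n \ge 2r$ and $\eps \le 1/16$ we show the following.
\begin{itemize}
\item
Every deterministic algorithm needs $\Omega(\lambda)$ bases, where $\lambda = n/(\eps^2 r)$, provided that $r \ge \lambda^{\lambda}$.
So for every fixed $\eps$ and $n/r$, the auction is optimal among deterministic reductions on large instances, up to an absolute constant factor.
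The bound holds for transversal matroids, and even for estimating $r$.
\item
Every randomized algorithm needs $\Omega(n/(\eps r))$ bases, provided only that $r \ge 1/\eps$.
\end{itemize}
The first bound also implies that a deterministic method needs $\Omega(1/\eps^2)$ standard subgradients of the Lov\'asz extension to minimize a submodular function with marginals in $\{-1,0,1\}$ to additive error $\eps n$, when $\eps$ is small and $n \ge (1/\eps)^{1/\eps^2}$.
\end{abstract}

\section{Introduction}

\paragraph{Matroid Intersection.}
An instance of \emph{matroid intersection} is a pair of matroids $\M_1, \M_2$ on a set $V$ of $n$ elements.
A solution is a set that is independent in both, and the \emph{optimum} $r$ is the largest size of a solution.
Optimizing over one matroid is far simpler, since a single greedy scan finds a maximum-weight basis.
It is therefore natural to try to solve the two-matroid problem with a small number of one-matroid computations.

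Blikstad and Tu~\cite{BT25} gave such a reduction, building on the auctions of \cite{FZ95,SI95}.
Their deterministic algorithm keeps a weight function and a maximum-weight basis for each matroid.
In every iteration it changes the weights of a batch of elements on which the bases disagree, and then recomputes both bases.
It reaches additive error $\eps n$ after $O(1/\eps^2)$ iterations, and ratio $1-\eps$ after $O(n/(\eps^2 r))$ iterations.
All the sequential and parallel results of \cite{BT25} are derived from this iteration count.
We ask whether a better way of choosing the weights could reduce it.

\paragraph{The Basis Oracle.}
We consider algorithms that learn about the input only through \emph{basis calls}.
A call names one of the two matroids and a total order of $V$.
The answer is the basis that the greedy algorithm builds when it scans $V$ in that order.
Equivalently, the algorithm asks for a maximum-weight basis, and it chooses both the weights and the tie-breaking rule.
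One call also suffices to get the rank of a set, or a maximum-weight basis of a minor, a truncation, or the dual.\footnote{For a rank query or a contraction, scan the set in question first. For a deletion, scan it last. For a truncation, keep an initial part of the answer. For the dual, reverse the order and complement the answer.}
Calls are adaptive, and all other computation is free.
The model thus includes auctions with any batching or scaling rule, Frank--Wolfe and subgradient methods with or without momentum, and cutting-plane methods.

\paragraph{An Adversary Based on Twins.}
Our hard instances are pairs of transversal matroids, so a set of elements is independent if it can be matched to \emph{slots}.
Let $d = n/r$.
The elements are grouped into \emph{blocks} of twins.
In each matroid, a block owns enough slots for a $1/d$ fraction of its elements, and these slots alone give a solution of size $r$.
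Suppose that every answer contains all or none of each block.
Then the algorithm cannot tell whether a block's slots accept all of its elements or only a designated $1/d$ fraction of them.
In the second case the two matroids may designate disjoint sets, and the solution disappears.

The difficulty is that a greedy scan may pick exactly the first $1/d$ fraction of a block.
The adversary then has to make those elements a new block, which borrows the slots of the others from then on.
After many calls, the borrowed slots might support a large solution by themselves.
To prevent this, we give each block a \emph{height}.
At each call we divide nearly the whole instance into $d$ parallel copies, and we shift the heights in one copy by one.
This ensures that blocks borrow only from one step below in $\M_1$, and only from one step above in $\M_2$.
Every single height then becomes a bottleneck, whose blocks are lost from the solution.
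After $T$ calls the heights have variance at most $T/d$, so for $T \ge d$ some height carries an $\Omega(\sqrt{d/T})$ fraction of the blocks.

\paragraph{Our Results.}
Our main theorem matches the bound of \cite{BT25} in $\eps$ and in $n/r$ simultaneously.

\begin{restatable}{theorem}{Main}
\label{thm:main}
Let $0 < \eps \le 1/16$ and $n \ge 2r$, put $\lambda \defeq n/(\eps^2 r)$, and assume that $r \ge \lambda^{\lambda}$.
Consider a deterministic algorithm that uses only basis calls and, given two transversal matroids on $n$ elements, distinguishes optimum $r$ from optimum less than $(1-\eps)r$.
On some instance with optimum $r$, it makes more than $\lambda/400$ calls.
In particular, this applies to every deterministic $(1-\eps)$-approximation algorithm that uses only basis calls.
\end{restatable}

Taking $n$ to be about $2r$ shows that $O(1/\eps^2)$ calls for additive error $\eps n$ is tight as well.

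\begin{restatable}{corollary}{Additive}
\label{cor:additive}
Let $0 < \eps \le 1/48$ and $n \ge (1/\eps)^{1/\eps^2}$.
A deterministic algorithm that uses only basis calls and solves matroid intersection on $n$ elements to additive error $\eps n$ needs $\Omega(1/\eps^2)$ calls.
\end{restatable}

The same instances apply to submodular function minimization.
A \emph{chain query} to $f\colon 2^V \to \mathbb{R}$ gives an order of $V$ and receives the values of $f$ on all its prefixes.
This is the information from which the value and the standard subgradient of the Lov\'asz extension are computed.
If all marginals of $f$ lie in $[-1,1]$, then subgradient descent reaches additive error $\eps n$ with $O(1/\eps^2)$ chain queries (see \cite[Section~10.8]{Bac13}).
That analysis is the generic one for Lipschitz convex functions.
On large ground sets, submodularity does not allow a deterministic method to improve on it.

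\begin{restatable}{corollary}{Submodular}
\label{cor:sfm}
Let $\eps > 0$ be sufficiently small and $n \ge (1/\eps)^{1/\eps^2}$.
Consider a deterministic algorithm that uses only chain queries and, for every submodular $f$ on $n$ elements with marginals in $\{-1,0,1\}$, finds a set $X$ with $f(X) \le \min f + \eps n$.
It needs $\Omega(1/\eps^2)$ queries.
\end{restatable}

A much simpler argument gives a bound that is weaker by a factor of $1/\eps$, but that covers randomized algorithms and small instances.
In particular, randomization does not remove the factor $n/r$ in this model.

\begin{restatable}{theorem}{Randomized}
\label{thm:randomized}
Let $0 < \eps \le 1/2$, $r \ge 1/\eps$ and $n \ge 2r$.
Suppose that a randomized algorithm uses only basis calls, makes at most $T$ of them, and finds a $(1-\eps)$-approximate solution with probability at least $2/3$ on every $n$-element instance with optimum $r$.
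Then $T \ge \frac{n}{288\eps r} - \frac12$.
\end{restatable}

\begin{remark}
\cref{thm:main} needs some assumption on the size of $r$.
With unlimited computation, the optimum can be determined exactly from $O(n \log n)$ basis calls, by applying Jiang's algorithm~\cite{Jia22} to the function in \cref{sec:additive}.
The conclusion of the theorem is therefore false when $\eps \ll (r\log n)^{-1/2}$.
We do not know whether $r$ must be exponential in $\lambda$, as it is in our proof.
Nor do we know the randomized complexity, which lies between $\Omega(n/(\eps r))$ and $O(n/(\eps^2 r))$.
\end{remark}

Our bounds do not apply to algorithms that ask arbitrary independence queries.
Indeed, the sparsification step of \cite{BT25}, which is due to Quanrud~\cite{Qua24}, avoids the factor $n/r$ by computing spans.
The recent deterministic auctions of Huang and Kobayashi~\cite{HK26} and Terao~\cite{Ter26} avoid it by consulting both matroids during one scan.
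\cref{thm:randomized} shows that some access beyond basis calls is necessary for this.

\paragraph{Related Work.}
Before \cite{BT25}, Chakrabarty, Lee, Sidford, Singla and Wong~\cite{CLSSW19} used maximum-weight bases inside the Frank--Wolfe method to get an approximate fractional solution.
Since \cref{thm:main} concerns the value of the optimum, it covers that approach too.
The closest lower bound we know of for this kind of oracle is by Chakrabarty, Lee, Sidford and Wong~\cite{CLSW17}, who showed that \emph{exact} submodular minimization needs $\Omega(n)$ subgradients.
For general Lipschitz convex functions in high dimension, the bound $\Omega(1/\eps^2)$ is classical~\cite{NY83}.
The hard functions there are maxima of linear forms and are not designed to be Lov\'asz extensions, but we borrow the idea of spending one fresh direction on each query.
The idea of hiding structure among elements that no query has separated appears in the deterministic lower bound of \cite{CGJS22} for evaluation oracles.

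For bipartite matching, Assadi, Liu and Tarjan~\cite{ALT21} gave an auction that computes $O(1/\eps^2)$ maximal matchings.
Konrad, Naidu, Walton and Wang~\cite{KNWW26} showed that this particular algorithm can take $\Omega(1/\eps^2)$ iterations.
There are also lower bounds for maximal-matching oracles~\cite{KK20,KNS23} and for demand queries~\cite{Nis21,MMS26}.
For exact matroid intersection, known lower bounds include $\Omega(n\log n)$ deterministic independence queries~\cite{BMNT23} and $\tilde{\Omega}(n^{1/3})$ rounds of polynomially many independence or rank queries~\cite{KUW85,CCK21}.

\section{Preliminaries} \label{sec:prelim}

We write $\opt$ for the optimum of an instance, and $\rank_i$ for the rank function of $\M_i$.

\paragraph{Greedy Bases.}
Let $\prec$ be a total order of $V$.
The \emph{$\prec$-greedy basis} of a matroid is built by scanning $V$ in increasing order and keeping each element that preserves independence.
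The call $(i,\prec)$ returns the $\prec$-greedy basis of $\M_i$.
For comparison with our results, we record the upper bound in this model.

\begin{fact}[{\cite[Lemmas~3.2 and~3.4]{BT25}}]
\label{fact:auction}
For $\eps \in (0,1)$ and $0 < \Delta \le n$, the auction algorithm makes $O(n/(\eps\Delta))$ basis calls and returns a common independent set of size at least $(1-\eps)\opt - \Delta$.
\end{fact}

For $\eps \le 1/2$ this gives a $(1-\eps)$-approximation with $O(n/(\eps^2 r))$ calls, even if the optimum $r \ge 1$ is unknown.
Run the auction with parameters $\eps/2$ and $\eps\tilde r/8$ for $\tilde r = n, n/2, n/4, \ldots$, and stop at the first output of size at least $\tilde r/4$.
At that point $\tilde r \le 4r$, so the error is at most $\eps r$.
The search stops at the latest at the first $\tilde r \le 2r$, and the costs form a geometric series.

\paragraph{Transversal Matroids.}
Let $G$ be a bipartite graph between the elements $V$ and a set of \emph{slots}.
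A subset of $V$ is \emph{matchable} if some matching of $G$ covers it.
The matchable sets are the independent sets of the \emph{transversal matroid} $\M(G)$.
Our adversary will only ever delete edges, which makes consistency easy to check.

\begin{fact}
\label{fact:delete}
Let $B$ be the $\prec$-greedy basis of $\M(G)$, and let $H$ be obtained from $G$ by deleting edges.
If $B$ is matchable in $H$, then $B$ is the $\prec$-greedy basis of $\M(H)$.
\end{fact}
\begin{proof}
Subsets of $B$ stay independent, and dependent sets stay dependent.
By induction along $\prec$, the two scans make the same decisions.
\end{proof}

\begin{fact}
\label{fact:rejected}
Let $B$ be the $\prec$-greedy basis of $\M(G)$, let $\mu$ be a matching whose set of matched elements is $B$, and let $e \in V \setminus B$.
\begin{enumerate}[(a)]
\item Every slot adjacent to $e$ is matched to an element that precedes $e$.
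\item If $e'$ is matched to a slot adjacent to $e$, then every slot adjacent to $e'$ is also matched to an element that precedes $e$.
\end{enumerate}
\end{fact}
\begin{proof}
Restrict $\mu$ to $B' \defeq \{b \in B : b \prec e\}$.
If (a) fails, then $e$ has a free neighbor in the restricted matching.
If (a) holds and (b) fails, then $e' \in B'$ can move to a free slot and leave its own slot to $e$.
In both cases $B' \cup \{e\}$ is matchable, so the scan would have kept $e$.
\end{proof}

\paragraph{Averaging.}
A set $X$ of elements and a set $Y$ of slots are \emph{evenly joined} in a graph if they have partitions $X_1, \ldots, X_m$ and $Y_1, \ldots, Y_m$ into nonempty sets such that, for each $t$, we have $|X_t|/|X| = |Y_t|/|Y|$ and all edges between $X_t$ and $Y_t$ are present.
A complete pair is evenly joined, with $m = 1$.

\begin{lemma}
\label{lemma:average}
Fix a partition of the elements and a partition of the slots.
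Let $B$ be a union of element parts, and let $\mu$ assign distinct slots to the elements of $B$.
Suppose that parts $X$ and $Y$ are evenly joined in $H$ whenever $\mu$ assigns an element of $X$ to a slot of $Y$.
Then $B$ is matchable in $H$.
\end{lemma}
\begin{proof}
Let $f(X,Y)$ be the number of elements of $X$ assigned to $Y$.
For each pair with $f(X,Y) > 0$ and each $t$, put weight $f(X,Y)/(|X|\,|Y_t|)$ on every edge between $X_t$ and $Y_t$.
This pair contributes $f(X,Y)/|X|$ to each element of $X$ and $f(X,Y)/|Y|$ to each slot of $Y$.
In total, every element of $B$ gets weight exactly $1$ and every slot gets weight at most $1$.
Hence $B$ satisfies Hall's condition in $H$.
\end{proof}

\section{The Adversary}

All of our deterministic bounds follow from the next lemma.

\begin{lemma}
\label{lemma:main}
Let $d \ge 2$ and $T \ge 1$ be integers, and let $r$ be a positive multiple of $(24d^2T^2)^T$.
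For every deterministic algorithm that uses only basis calls, there are two instances, each a pair of transversal matroids on the same $dr$ elements, such that:
\begin{enumerate}[(i)]
\item the first $T$ calls and their answers are the same on both instances;
\item the first instance has $\opt = r$; and
\item the second instance has $\opt \le \Bigl(1 - \dfrac{1}{2\sqrt{1+12T/d}}\Bigr) r$.
\end{enumerate}
\end{lemma}

We may assume that the algorithm makes at least $T$ calls, by appending arbitrary ones.
Set $s \defeq 24dT^2$, so that $(sd)^T$ divides $r$.
Let $\sigma_1 \defeq +1$ and $\sigma_2 \defeq -1$.

For $j \in \{1,2\}$, the adversary maintains a graph $G_j$ between the $dr$ elements $V$ and a set $A_j$ of $r$ slots.
A \emph{block} $U$ of \emph{width} $k$ consists of a set $V(U)$ of $dk$ elements and sets $A_1(U) \subseteq A_1$ and $A_2(U) \subseteq A_2$ of $k$ slots each.
At all times, the blocks partition $V$, $A_1$ and $A_2$.
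Each block is either \emph{live} or \emph{retired}, and we use the same words for its elements and slots.
After $t$ calls every live block has width $r/(sd)^t$.
A live block $U$ also has an integer \emph{height} $h(U)$.

The \emph{cells} are the sets $V(U)$, $A_1(U)$ and $A_2(U)$ of the live blocks, together with a singleton for each retired element or slot.
Between calls, the following invariants hold for both $j \in \{1,2\}$.
\begin{enumerate}[label=(I\arabic*)]
\item\label{inv:own} For every block $U$, live or retired, $G_j$ contains all edges between $V(U)$ and $A_j(U)$.
\item\label{inv:twin} Between a cell of $V$ and a cell of $A_j$, the graph $G_j$ has either all edges or none.
\item\label{inv:height} If $U \ne U'$ are live and $G_j$ has an edge between $V(U)$ and $A_j(U')$, then $h(U) = h(U') + \sigma_j$.
\item\label{inv:answer} The answer to each past call $(j,\prec)$ is a union of cells, and it is the $\prec$-greedy basis of $\M(G_j)$.
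\end{enumerate}
At the start both graphs are complete, and there is one live block, of width $r$ and height $0$.

A call is handled in three steps, which are given in \cref{alg:adversary}.
We first \emph{cut} every live block into $s$ narrower blocks, called \emph{slices}, along the queried order.
We then \emph{answer} with the true greedy basis $B$ of the resulting matroid, and fix a matching $\mu$ for it.
Finally we \emph{split} the slices into $d$ copies, so that $B$ becomes a union of cells.

For a call to matroid $i$, we say that a slice $P$ is
\begin{itemize}
\item \emph{full} if $V(P) \subseteq B$,
\item \emph{empty} if $V(P) \cap B = \emptyset$, and
\item \emph{thin} if $V(P) \cap B$ consists of the first $|V(P)|/d$ elements of $V(P)$, and $\mu$ matches these elements to the slots $A_i(P)$.
\end{itemize}
Any other slice is \emph{exceptional}.

\begin{algorithm}[!htb]
\caption{The adversary's response to a call $(i,\prec)$} \label{alg:adversary}
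\SetEndCharOfAlgoLine{}
\tcp{Cut}
\For{each live block $U$}{
  Divide $U$ into slices $U_1, \ldots, U_s$ of equal width, so that all of $V(U_a)$ precedes all of $V(U_b)$ whenever $a < b$. The slots are divided arbitrarily.\;
  For $j \in \{1,2\}$ and $a \ne b$, delete from $G_j$ the edges between $V(U_a)$ and $A_j(U_b)$.\label{line:cut}\;
}
\tcp{Answer}
Answer with the $\prec$-greedy basis $B$ of $\M(G_i)$.\;
Fix a matching $\mu$ in $G_i$ whose set of matched elements is $B$.\;
Retire exactly two slices of each block that was cut, including all exceptional slices.\label{line:retire}\;
\tcp{Split}
\For{each slice $P$ that was not retired, cut from a block $U$}{
  Divide $P$ into live blocks $P^0, \ldots, P^{d-1}$ of equal width, where $V(P^0)$ consists of the first $|V(P)|/d$ elements of $V(P)$. The elements and slots of $P^c$ are said to be in \emph{copy $c$}.\;
  $h(P^0) \gets h(U) + \sigma_i$, and $h(P^c) \gets h(U)$ for $c \ge 1$.\;
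}
In both graphs, delete every edge whose endpoints are live and in different copies. As the only exception, $G_i$ keeps all edges between $V(P^0)$ and $A_i(P)$ for each thin slice $P$ that was split.\label{line:split}\;
\end{algorithm}

The next claim shows that Line~\ref{line:retire} can always be carried out.
Its bound does not depend on the number of blocks or on how they are connected.

\begin{claim}
\label{claim:slices}
If the invariants hold before a call, then each block that is cut has at most two exceptional slices.
\end{claim}
\begin{proof}
Fix such a block $U$, and consider the graph $G_i$ just after the cut.
The cut only deletes edges inside blocks, so \ref{inv:twin} gives two properties.
A slot outside $A_i(U)$ is adjacent to all or none of $V(U)$.
Likewise, an element outside $V(U)$ is adjacent to all or none of $A_i(U)$.

If all slices of $U$ are full, we are done.
Otherwise let $U_a$ be the first slice that is not full, and take $e \in V(U_a) \setminus B$.
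Every slot outside $A_i(U)$ that has a neighbor in $V(U)$ is adjacent to $e$.
By \cref{fact:rejected}(a), it is matched to an element that precedes $e$.
Therefore
\begin{equation}
\text{for every $b > a$, the matching $\mu$ sends $V(U_b) \cap B$ into $A_i(U_b)$.}
\label{eq:own}
\end{equation}
Since $d \ge 2$, each such slice $U_b$ has an element outside $B$.
Let $e_b$ be the first one.
By \ref{inv:own} and \cref{fact:rejected}(a), all slots of $A_i(U_b)$ are matched to elements that precede $e_b$.
If all of these elements belong to $V(U_b)$, then by \eqref{eq:own} they form the set $V(U_b) \cap B$.
This set is then exactly the part of $V(U_b)$ before $e_b$, and its size is $|A_i(U_b)| = |V(U_b)|/d$.
So $U_b$ is thin in this case.

Now let $b > a$ be the first index for which $U_b$ is not thin, if there is one.
Some slot of $A_i(U_b)$ is then matched to an element $e' \notin V(U_b)$.
Because of Line~\ref{line:cut} we have $e' \notin V(U)$, and so $e'$ is adjacent to all of $A_i(U)$.
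By \cref{fact:rejected}(b), every slot of $A_i(U)$ is matched to an element that precedes $e_b$.
Together with \eqref{eq:own}, this shows that all slices after $U_b$ are empty.
Thus only $U_a$ and $U_b$ can be exceptional.
\end{proof}

\begin{lemma}
\label{lemma:invariants}
\cref{alg:adversary} preserves \ref{inv:own}--\ref{inv:answer}.
\end{lemma}
\begin{proof}
Every new block lies inside an old one, and no edge inside a new or retired block is deleted.
This gives \ref{inv:own}.
The new cells refine the old ones, and whether an edge is deleted depends only on the new cells of its endpoints.
This gives \ref{inv:twin}.

For \ref{inv:height}, consider a surviving edge of $G_j$ between $V(P^c)$ and $A_j(Q^{c'})$, where $P^c \ne Q^{c'}$.
If $P = Q$, then $c \ne c'$, so the edge was kept by the exception on Line~\ref{line:split}.
Hence $j = i$ and $c = 0$, and the heights differ by $\sigma_i$ as required.
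If $P \ne Q$, then $c = c'$.
By Line~\ref{line:cut}, the slices $P$ and $Q$ come from different old blocks.
The heights of those blocks differed by $\sigma_j$, and both were shifted by the same amount.

We turn to \ref{inv:answer}.
Old answers remain unions of cells because cells are only refined.
The new answer $B$ is also a union of cells, since it meets each slice $P$ that is split in $V(P)$, $\emptyset$ or $V(P^0)$.
By \cref{fact:delete}, it remains to show that all answers stay matchable.

Consider the cut first.
For a live block $U$, the cells $V(U)$ and $A_j(U)$ remain evenly joined through their slices.
Every other complete pair of old cells remains complete.
So \cref{lemma:average}, applied to the old cells, shows that the old answers are matchable after the cut.

For the split we use an intermediate partition.
Its parts are the sets $V(P)$, $A_1(P)$ and $A_2(P)$ of the slices that are split, and a singleton for every retired element or slot, including the newly retired ones.
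Before the split, two parts that are joined by an edge are completely joined.
If one of them is a retired singleton, they stay completely joined.
Otherwise they stay evenly joined through their $d$ copies.
Old answers are unions of these parts, so they remain matchable by \cref{lemma:average}.

For the new answer, refine this partition by dividing $V(P)$ into $V(P^0)$ and $V(P) \setminus V(P^0)$ for each thin slice $P$ that is split.
Now $B$ is a union of parts.
For such a slice, $\mu$ does not touch $V(P) \setminus V(P^0)$, and it sends $V(P^0)$ into $A_i(P)$.
The latter pair stays complete by the exception on Line~\ref{line:split}.
All other pairs used by $\mu$ were treated in the previous paragraph, so \cref{lemma:average} applies to $B$ as well.
\end{proof}

\paragraph{The Two Instances.}
Let $G_1$ and $G_2$ be the graphs after $T$ calls, and let $k$ be the width of the live blocks.
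The first instance is $(\M(G_1), \M(G_2))$.

To define the second, choose in every live block $U$ two \emph{disjoint} sets $D_1(U), D_2(U) \subseteq V(U)$ of size $k$.
This is possible since $d \ge 2$.
Let $H_j$ be obtained from $G_j$ by deleting the edges between $V(U) \setminus D_j(U)$ and $A_j(U)$, for all live $U$.
The second instance is $(\M(H_1), \M(H_2))$.

\begin{lemma}
\label{lemma:consistent}
Both instances agree with all $T$ answers, and the first has optimum $r$.
\end{lemma}
\begin{proof}
The first instance agrees with the answers by \ref{inv:answer}.
Take from each block, live or retired, as many elements as its width.
By \ref{inv:own}, this gives a set of size $r$ that is matchable in both graphs.
No larger set is matchable, since each graph has only $r$ slots.

Let $B$ be an answer for matroid $j$, and take a matching of $B$ in $G_j$.
If $B$ meets a live block $U$, then $V(U) \subseteq B$ by \ref{inv:answer}.
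At most $k$ elements of $V(U)$ are matched into $A_j(U)$.
By \ref{inv:twin}, all elements of $V(U)$ have the same neighbors.
We can therefore permute their slots so that only elements of $D_j(U)$ are matched into $A_j(U)$.
Doing this in every such block gives a matching of $B$ in $H_j$, and \cref{fact:delete} completes the proof.
\end{proof}

We bound the optimum of the second instance by an explicit cover.
Let $\omega$ be the total width of the retired blocks.
Let $W_z$ be the total width of the live blocks of height $z$, and define $W_{<z}$ and $W_{>z}$ in the same way.

\begin{lemma}
\label{lemma:cover}
For every integer $z$, the second instance has $\opt \le r - W_z + (d+1)\omega$.
\end{lemma}
\begin{proof}
Partition the live elements into
\[
X \defeq \bigcup_{h(U) < z} V(U) \;\cup \bigcup_{h(U) = z} \bigl(V(U) \setminus D_1(U)\bigr)
\qquad\text{and}\qquad
Y \defeq \bigcup_{h(U) > z} V(U) \;\cup \bigcup_{h(U) = z} D_1(U).
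\]
Consider an element of a live block $U$.
By \ref{inv:height}, its live neighbors in $H_1$ lie in $U$ itself or in blocks of height $h(U) - 1$.
It has neighbors in $U$ itself only if it belongs to $D_1(U)$.
So all live $H_1$-neighbors of $X$ have height less than $z$, and $\rank_1(X) \le W_{<z} + \omega$.

Similarly, its live neighbors in $H_2$ lie in $U$ itself or in blocks of height $h(U) + 1$.
It has neighbors in $U$ itself only if it belongs to $D_2(U)$, which is disjoint from $D_1(U)$.
So all live $H_2$-neighbors of $Y$ have height greater than $z$, and $\rank_2(Y) \le W_{>z} + \omega$.

There are $d\omega$ retired elements.
A common independent set therefore has size at most $W_{<z} + W_{>z} + (d+2)\omega$.
The lemma follows because $W_{<z} + W_z + W_{>z} + \omega = r$.
\end{proof}

\paragraph{Distribution of the Heights.}
What is left is to find a height that is shared by many blocks.

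\begin{proof}[Proof of \cref{lemma:main}]
Parts (i) and (ii) follow from \cref{lemma:consistent}, since the algorithm is deterministic.

For (iii), let $i_1, \ldots, i_T$ be the matroids named in the $T$ calls.
Call $t$ replaces each live block by exactly $(s-2)d$ live blocks, and it shifts the height of exactly a $1/d$ fraction of them by $\sigma_{i_t}$.
So the height of a uniformly random final live block is distributed as $Z \defeq \sum_{t=1}^T \sigma_{i_t}\beta_t$, where the $\beta_t$ are independent Bernoulli variables with mean $1/d$.
In particular $\operatorname{Var}(Z) \le T/d$.

Let $z$ be a most likely value of $Z$, and let $p$ be its probability.
Adding to $Z$ an independent uniform variable on $[-1/2,1/2]$ gives a variable with density at most $p$ and variance $\operatorname{Var}(Z) + 1/12$.
Among densities bounded by $p$, the variance is smallest for the uniform density on an interval of length $1/p$, where it is $1/(12p^2)$.
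Hence
\[
p \;\ge\; \alpha \defeq \frac{1}{\sqrt{1 + 12T/d}}, \qquad\text{and so}\qquad W_z = p(r - \omega) \ge \alpha r - \omega.
\]
Each call retires a $2/s$ fraction of the live width, so $\omega \le 2Tr/s = r/(12dT)$.
Also $\alpha \ge 1/\sqrt{1+6T} \ge 1/(3T)$.
\cref{lemma:cover} now gives
\[
\opt \;\le\; r - \alpha r + (d+2)\omega \;\le\; r - \alpha r + \frac{r}{6T} \;\le\; \Bigl(1 - \frac{\alpha}{2}\Bigr) r. \qedhere
\]
\end{proof}

\subsection{Multiplicative Approximation}

To pass from \cref{lemma:main} to general values of $n$ and $r$, we pad the instances.

\Main*

\begin{proof}
Let $d \defeq \lfloor n/r \rfloor \ge 2$ and $T \defeq \lfloor d/(256\eps^2) \rfloor$.
Since $\eps \le 1/16$, we have $2 \le d \le T \le \lambda/256$.
It follows that $(24d^2T^2)^T \le \lambda^{4T} \le \lambda^\lambda \le r$.
Let $r'$ be the largest multiple of $(24d^2T^2)^T$ that is at most $r$, so that $r' \ge r/2$.

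We extend an instance on $dr'$ elements to $n$ elements as follows.
Add $r - r'$ elements that each have a private slot in both graphs, and then add isolated elements.
There is room for this because $dr' + (r - r') \le dr \le n$.
The padding increases the optimum by exactly $r - r'$.
A call to the padded instance is simulated by one call to the unpadded one.

Apply \cref{lemma:main} with parameters $d$, $T$ and $r'$ to the simulated algorithm.
After padding, the first instance has optimum $r$.
Moreover,
\[
1 + \frac{12T}{d} \;\le\; \frac{1}{256\eps^2} + \frac{12}{256\eps^2} \;<\; \frac{1}{16\eps^2},
\]
so the second instance has optimum less than $r - 2\eps r' \le (1-\eps)r$.
If the algorithm stopped within $T$ calls on the first instance, it would give the same output on the second, and one of the two outputs would be wrong.
Since $d \ge 2n/(3r)$, the number of calls on the first instance is at least $T + 1 > d/(256\eps^2) \ge \lambda/384$.

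Finally, a $(1-\eps)$-approximation algorithm distinguishes the two cases by the size of its output.
\end{proof}

\subsection{Additive Approximation and Submodular Minimization} \label{sec:additive}

Both corollaries use instances whose optimum is about half the size of the ground set.

\Additive*

\begin{proof}
Let $r \defeq \lfloor n/2 \rfloor \ge n/3$, and apply \cref{thm:main} with $3\eps$ in place of $\eps$.
Then $2/(9\eps^2) \le \lambda \le 1/(3\eps^2)$, and hence $\lambda^\lambda \le (1/\eps)^{2/(3\eps^2)} \le n/3 \le r$.
Because $(1-3\eps)r \le r - \eps n$, more than $1/(1800\eps^2)$ calls are needed to distinguish $\opt = r$ from $\opt < r - \eps n$.
A solution with additive error at most $\eps n$ makes this distinction.
\end{proof}

\Submodular*

\begin{proof}
Given two matroids, let $f(X) \defeq \rank_1(X) + \rank_2(V \setminus X)$.
This function is submodular, its marginals lie in $\{-1,0,1\}$, and $\min f = \opt$ by Edmonds' matroid intersection theorem~\cite{Edm70}.
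The rank of a prefix of $\prec$ is the number of elements of the $\prec$-greedy basis in that prefix.
So a chain query is simulated by two basis calls, one to $\M_1$ in the given order and one to $\M_2$ in the reverse order.

Suppose that the algorithm makes at most $t$ chain queries and outputs $X$.
One more query gives $f(X)$.
Let $r \defeq \lfloor n/2 \rfloor$.
If $\opt = r$ then $f(X) \ge r$, and if $\opt < r - \eps n$ then $f(X) < r$.
By the proof of \cref{cor:additive}, we conclude that $2(t+1) > 1/(1800\eps^2)$.
\end{proof}

\appendix

\section{A Lower Bound for Randomized Algorithms}

The adversary above chooses its twins after seeing each order, so it does not work against random weights.
Here we instead hide about $2\eps r$ useful elements in a part of the instance that has small rank.
Each call can then inspect only a few elements of that part.

\Randomized*

\begin{proof}
Let $k \defeq \lceil 2\eps r \rceil$, so that $k \le r$ and $k \le 3\eps r$.
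Partition $V$ into a set $F$ of size $r - k$ and a set $D$ of size $m \defeq n - r + k \ge n/2$.
Choose a uniformly random set $K \subseteq D$ of size $k$.
Independently, give each element of $D$ a uniformly random color in $\{1,2\}$.
Let $D_i$ consist of $K$ and the elements of color $i$.
The matroid $\M_i$ is the direct sum of the free matroid on $F$, the uniform matroid of rank $k$ on $D_i$, and loops on $D \setminus D_i$.
The common independent sets are exactly the subsets of $F \cup K$.
So the optimum is $r$, and a successful output contains at least $k - \eps r \ge k/2$ elements of $K$.

We simulate the algorithm by \emph{probes}.
A probe reveals the color of a new element of $D$ and whether it lies in $K$.
To answer a call $(i,\prec)$, go through $D$ in the order $\prec$, probing the elements not yet probed, until $k$ members of $D_i$ have been seen.
Each newly probed element has color $i$ with probability $1/2$, independently of the past.
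A call therefore causes at most $2k$ probes in expectation.
At the end, if the output contains at most $k$ elements of $D$, we probe those not yet probed; otherwise the algorithm has failed.
The expected total number of probes is at most $(2T+1)k$.

On success, at least $k/2$ elements of $K$ have been probed.
So either there were more than $m/12$ probes, or the first $\lfloor m/12 \rfloor$ probes found at least $k/2$ elements of $K$.
By Markov's inequality, the first event has probability at most $12(2T+1)k/m$.
For the second event, continue probing until $D$ is exhausted.
The unprobed elements are symmetric at every step, so each probe finds an element of $K$ with probability $k/m$.
The first $\lfloor m/12 \rfloor$ probes thus find at most $k/12$ such elements in expectation, and the second event has probability at most $1/6$.
We conclude that $2/3 \le 1/6 + 12(2T+1)k/m$, which gives $2T + 1 \ge m/(24k) \ge n/(144\eps r)$.
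\end{proof}

\end{document}
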